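# Dense Discontinuities of $k$-Winners-Take-All by Counting Half-Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the dense discontinuities theorem of Xiao, Zhong and Zheng: in a wide random $k$-Winners-Take-All ($k$-WTA) layer, inputs separated by a small angle activate different sets of neurons. The proof consists of two elementary lemmas and one union bound. It uses no $\varepsilon$-net, Chernoff bound or Gaussian tail estimate, and both lemmas are proved from scratch. It also gives a stronger theorem. The conclusion holds for all pairs of inputs simultaneously, and the required width grows almost linearly, rather than quadratically, in the inverse angle.

## 1 Introduction

A $k$-WTA layer keeps its $k$ strongest neurons and silences the rest. When the set of winners changes, the output can jump. Xiao et al. (2020) proposed these jumps as an obstacle to gradient-based attacks, and their main theorem shows that a wide Gaussian layer changes its winners under every slight rotation of a given input.

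The statement is simple, but the existing proof takes seven lemmas and four claims. It locates the $k$-th largest score among four Gaussian quantiles, using four Chernoff bounds. It then finds a winner and a loser that trade places with a definite margin, and uses that margin to pass from a net to all perturbations. This raises a question: *can the theorem be proved without locating the threshold and without discretizing the inputs?*

**Technical contribution I).** We regard the rows of the weight matrix as random points, so that the winners are the points in a half-space. If two inputs have the same winners, both half-spaces can be replaced by ones whose boundaries are spanned by rows, while keeping the lower bound on their angle. There are finitely many such half-spaces. They take the place of the net, and since nothing is approximated, no margin is needed.

**Technical contribution II).** Two fixed half-spaces at angle $\theta$ split a random sample into the same two parts, each of size at least $r$, with probability at most $(1-\theta/\pi)^r$. This follows by comparing two arcs of a circle. The bound holds for *all* thresholds, so we never need to know where the $k$-th largest score lies.

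**Summary of results.** We obtain the formal version of the theorem (Xiao et al., 2020, Theorem 9) at full strength, with the explicit constant $64$. We also make it uniform in the input and replace its factor $1/\beta$ by $1/\sqrt\beta$. For completeness, we include a one-paragraph proof of their second theorem, on disjoint activation patterns.

### 1.1 Related Work: Cells of Random Partitions

The closest work is that of Xiao et al. (2020), which contains the only earlier proof we know. We share with it the observation that an activation pattern is described by linear inequalities. Dasgupta & Tosh (2020) use uniform convergence to bound the diameter of the set of inputs that activate one given neuron. That set is larger than the ones studied here, and their bound does not tend to zero when the fraction of winners is fixed. Tran Huu et al. (2026) estimate the volume near the discontinuities of top-$k$ routers. For the partition given by the *signs* of the scores, cell diameters have been bounded through covering arguments (Plan & Vershynin, 2014; Lybrand et al., 2021).

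Our ingredients have classical sources. A union bound over objects determined by a few sample points is the method of Clarkson (1987) and of sample compression (Littlestone & Warmuth, 1986). The decomposition in Lemma 1 is Minkowski's decomposition of a cone into extreme rays. The quantity $\theta/\pi$ is familiar from random hyperplane rounding (Goemans & Williamson, 1995), and Harms (2018) compares arcs to bound from above the disagreement of affine half-spaces under rotation-invariant laws. What we add is the threshold-free form of Lemma 2 and the combination of these ideas.

## 2 $k$-WTA Layers as Half-Spaces

Consider a layer with weight matrix $W\in\mathbb R^{l\times m}$, rows $W_1,\dots,W_l$, and zero bias. Its *sparsity ratio* is $\gamma=k/l$. The *activation pattern* $\mathcal A(Wx)\subseteq[l]=\{1,\dots,l\}$ consists of the indices of the $k$ largest entries of $Wx$, with ties resolved in favor of smaller indices.

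We say that the half-space $\{w:\langle w,v\rangle\ge t\}$, with *normal* $v\ne0$, *cuts out* a set $A\subseteq[l]$ if

$$
\langle W_i,v\rangle\ge t\quad(i\in A),\qquad\qquad \langle W_i,v\rangle\le t\quad(i\notin A). \tag{1}
$$

Rows on the boundary may thus be assigned to either side. For $x\neq0$, the pattern $\mathcal A(Wx)$ is cut out by taking $v=x$ and letting $t$ be the $k$-th largest entry of $Wx$. We call a half-space *anchored* if its boundary passes through $m$ of the rows.

## 3 Understanding the Density of Discontinuities

**Size of the linear regions.** Scaling an input by a positive number preserves its pattern, so only directions matter. Following Xiao et al., write a perturbed input as $x'=c(x+\Delta x)$ with $\Delta x\perp x$. Let the entries of $W$ be independent $N(0,1/l)$ variables, and let $\gamma\le1/2$ and $\beta\in(0,1)$.

**Theorem 1** (Dense discontinuities)**.** *If*

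$$
l\ \ge\ 64\cdot\frac{m}{\gamma\sqrt\beta}\cdot\log\frac{m}{\gamma\sqrt\beta},
$$

*then with probability at least $1-2^{-m}$, all nonzero $x,x'$ with $\|\Delta x\|^2/\|x\|^2\ge\beta$ satisfy $\mathcal A(Wx)\ne\mathcal A(Wx')$.*

The width comes from balancing two quantities. There are at most $l^{2m}$ pairs of anchored half-spaces, and a pair at angle $\theta\approx\sqrt\beta$ cuts out a common pattern with probability at most about $e^{-\theta k/\pi}$. The formal statement is Theorem 4 in Appendix A.1.

**When do patterns become disjoint?** To explain why $k$-WTA networks can be trained, Xiao et al. also consider fixed $k$ and growing width.

**Theorem 2** (Disjoint patterns)**.** *Fix $k$ and finitely many inputs with distinct directions. As $l\to\infty$, the probability that their activation patterns are pairwise disjoint tends to one.*

The formal statement is Theorem 5 in Appendix A.2. It plays no part in the proof of Theorem 1.

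## 4 Conclusion

The density of $k$-WTA discontinuities follows from rotational symmetry and the fact that $m$ points determine a hyperplane. These results concern the geometry of a random layer and do not certify robustness. The defense itself was circumvented by the adaptive attacks of Tramèr et al. (2020).

## A Theoretical Proofs

**Notation.** Norms are Euclidean and logarithms are natural. In Lemmas 1 and 2 and Theorem 3, we take $l>m\ge2$ and $\theta\in(0,\pi/2]$. The rows of $W$ are drawn independently from a rotation-invariant law $\mu$ with a density, such as $N(0,I/l)$. Almost surely any $m+1$ rows are affinely independent, and we assume that this holds. The angle between two half-spaces means the angle between their normals.

### A.1 Change of Pattern under Rotation of the Input

The first lemma is deterministic.

**Lemma 1** (Anchored half-spaces suffice)**.** *If two nonzero inputs $x,x'$ at angle at least $\theta$ have the same activation pattern $A$, then $A$ is cut out by two anchored half-spaces at angle at least $\theta$.*

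*Proof.* Let $K\subseteq\mathbb R^{m+1}$ be the convex cone of all $(v,t)$ satisfying (1). The rows do not lie in a common hyperplane, so only $(0,0)$ makes all the inequalities tight. Hence $K$ contains no line.

Suppose a nonzero $z\in K$ makes fewer than $m$ inequalities tight. These remain tight on some two-dimensional subspace containing $z$. That subspace meets $K$ in a wedge of angle less than $\pi$ with $z$ in its interior. So $z$ is the sum of two nonzero vectors on the edges of the wedge, each with more tight inequalities than $z$.

By repeating this, we write every nonzero vector of $K$ as a finite sum of nonzero vectors $(v,t)\in K$ with at least $m$ tight inequalities. Each has $v\ne0$, since otherwise tightness would force $t=0$. Each therefore defines an anchored half-space that cuts out $A$.

Both $x$ and $x'$, paired with their thresholds, lie in $K$. Thus $x=\sum_pv_p$ and $x'=\sum_qv'_q$, where all summands are normals of such half-spaces. If every pair $v_p,v_q'$ made an angle less than $\theta$, then

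$$
\langle x,x'\rangle>\cos\theta\sum_p\|v_p\|\sum_q\|v'_q\|\ \ge\ \cos\theta\,\|x\|\,\|x'\|,
$$

contrary to the hypothesis. $\square$

Next we treat a single pair of half-spaces.

**Lemma 2** (Half-spaces at an angle rarely agree)**.** *Fix half-spaces $H,H'$ at angle at least $\theta$, and draw $n$ independent points from $\mu$. The probability that $H$ and $H'$ contain the same points, with at least $r$ inside and at least $r$ outside, is at most $(1-\theta/\pi)^r$.*

*Proof.* Write $H=\{w:\langle w,u\rangle\ge s\}$ and $H'=\{w:\langle w,u'\rangle\ge s'\}$ with unit vectors $u,u'$. Neither the probability nor the angle changes if we swap $H$ and $H'$, or replace both by their opposite half-spaces. So we may assume $s'\ge|s|$. We claim that

$$
\mu(H\cap H')\le(1-\theta/\pi)\,\mu(H). \tag{2}
$$

Project a random point onto a plane through $0$ containing $u$ and $u'$, and condition on the length of the projection. The projection is then uniform on a circle. On this circle, $H$ and $H'$ occupy arcs $[-a,a]$ and $[\varphi-a',\varphi+a']$, where $\varphi\in[\theta,\pi]$ is the angle between $u$ and $u'$. (An empty arc is given half-length $0$.)

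From $s'\ge s$ we get $a'\le a$, and from $s'\ge-s$ we get $a'\le\pi-a$. Both arcs therefore lie within the single turn $[-a,2\pi-a]$, and their overlap has length at most

$$
\max(0,\,a+a'-\theta)\ \le\ (1-\theta/\pi)(a+a')\ \le\ (1-\theta/\pi)\cdot2a .
$$

Averaging over the radius proves (2).

Now sum over the number $j$ of points inside $H$. By (2) and the binomial theorem, the probability in question is at most

$$
\sum_{j\ge r}\binom nj\,\mu(H\cap H')^{j}\,\bigl(1-\mu(H)\bigr)^{n-j}\ \le\ (1-\theta/\pi)^r. \qquad\square
$$

A union bound joins the two lemmas.

**Theorem 3** (Every linear region is narrow)**.** *If $2m<k\le l/2$, the probability that some two nonzero inputs at angle at least $\theta$ have the same activation pattern is at most*

$$
4\binom lm^2(1-\theta/\pi)^{k-2m}\ \le\ (2l)^{2m}e^{-\theta k/\pi}.
$$

*Proof.* By Lemma 1, it suffices to bound the probability that two anchored half-spaces at angle at least $\theta$ cut out a common set of size $k$. An anchored half-space is specified by $m$ row indices and a side (say, the sign of the first nonzero coordinate of its normal). A pair therefore has $4\binom lm^2$ possible specifications.

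Fix one, and condition on the at most $2m$ rows that it names. This fixes both half-spaces, and we need only consider the case where their angle is at least $\theta$. The other rows remain independent with law $\mu$, and almost surely avoid both boundaries. If the half-spaces cut out a common set of size $k$, they contain the same remaining rows, with at least $k-2m$ inside and at least $l-k-2m\ge k-2m$ outside. By Lemma 2, this has probability at most $(1-\theta/\pi)^{k-2m}$.

Summing over specifications gives the first bound. The second follows from $2\binom lm\le l^m$ and $\frac12\le1-\theta/\pi\le e^{-\theta/\pi}$. $\square$

It remains to substitute the parameters.

**Theorem 4** (A formal version of Theorem 1)**.** *Let $W\in\mathbb R^{l\times m}$ have independent $N(0,1/l)$ entries. Let $\gamma=k/l\in(0,1/2]$, $\beta\in(0,1)$ and $\delta\in(0,1]$, and suppose that*

$$
l\ge64\,L\log L,\qquad\text{where}\quad L=\frac{m+\log(1/\delta)}{\gamma\sqrt\beta}.
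$$

*Then, with probability at least $1-\delta4^{-m}$, we have $\mathcal A(Wx)\ne\mathcal A(Wx')$ for all $x\ne0$ and all $x'=c(x+\Delta x)$ with $c\ne0$, $\Delta x\perp x$ and $\|\Delta x\|^2\ge\beta\|x\|^2$.*

*Moreover, the event $\mathcal E=\{\max_i\|W_i\|\le10\sqrt m\}$ has probability at least $0.99$. Conditioned on $\mathcal E$, the same conclusion holds with probability at least $1-\delta2^{-m}$.*

*Proof.* Since $\mathbb E\sum_i\|W_i\|^2=m$, Markov's inequality gives $\Pr[\mathcal E]\ge0.99$. For $m=1$ there is no admissible $\Delta x$, so let $m\ge2$. For either sign of $c$, the angle between $x$ and $x'$ is at least $\arctan\sqrt\beta\ge\theta:=\pi\sqrt\beta/4$.

Put $M=m+\log(1/\delta)$. We have $L\ge4$, hence $l\ge16$, $k>2M$ and $64L\log L\le L^5$. As $t/\log t$ increases for $t\ge e$, it follows that $l/\log l\ge64L/5\ge12L$. Thus

$$
\frac{\theta k}{\pi}=\frac{Ml}{4L}\ge3M\log l .
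$$

By Theorem 3, the failure probability is at most

$$
(2l)^{2m}\,l^{-3M}=(4/l)^m\,\delta^{3\log l}\le\delta4^{-m}.
$$

Conditioned on $\mathcal E$, it is at most $\delta4^{-m}/0.99\le\delta2^{-m}$. $\square$

**Remark.** Theorem 9 of Xiao et al. is the conditional statement for one fixed $x$, with $\gamma<0.48$, an unspecified constant in place of $64$, and $\beta$ in place of $\sqrt\beta$ in $L$. It follows from Theorem 4 because $\beta\le\sqrt\beta$. Their proof takes $x'\ne0$ implicitly. For fixed $x$, one may also allow $x'=0$: by symmetry of the rows, this adds $\binom lk^{-1}\le2^{-k}\le\delta4^{-m}$ to the unconditional failure probability, and $2\delta4^{-m}/0.99\le\delta2^{-m}$ for $m\ge2$.

### A.2 Disjoint Patterns for Distinct Inputs

The idea here is the classical one that imperfectly correlated Gaussians are rarely extreme together (Sibuya, 1960).

**Theorem 5** (A formal version of Theorem 2; Xiao et al., 2020, Theorem 10)**.** *Let $W\in\mathbb R^{l\times m}$ have independent $N(0,1/l)$ entries, and let the nonzero vectors $x_1,\dots,x_N\in\mathbb R^m$ have pairwise cosines at most $\alpha\in(0,1)$. Fix $k\ge1$ and $\delta\in(0,1)$. For all sufficiently large $l$, the sets $\mathcal A(Wx_i)$ are pairwise disjoint with probability at least $1-\delta$.*

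*Proof.* Rescale so that the $x_i$ are unit vectors and the entries of $W$ are standard Gaussians. Let $Q$ be the standard Gaussian tail function, set $R=\max(2k,8N/\delta)$, and for $l>2R$ define $\tau>0$ by $lQ(\tau)=R$. The number of entries of $Wx_i$ above $\tau$ has mean $R$ and variance at most $R$. By Chebyshev's inequality, it is less than $k$ with probability at most $4/R\le\delta/(2N)$. So with probability at least $1-\delta/2$, every winner of every input scores above $\tau$. In that case, a common winner $t$ of $x_i$ and $x_j$, with $i\ne j$, satisfies $\langle W_t,x_i+x_j\rangle>2\tau$. We have $\|x_i+x_j\|\le2/\lambda$, where $\lambda=\sqrt{2/(1+\alpha)}>1$. Hence such a triple $(i,j,t)$ exists with probability at most

$$
N^2l\,Q(\lambda\tau)=N^2l\,\frac{\lambda}{\sqrt{2\pi}}\int_\tau^\infty e^{-\lambda^2y^2/2}\,dy\ \le\ N^2R\,\lambda\,e^{-(\lambda^2-1)\tau^2/2}.
$$

Since $\tau\to\infty$ as $l\to\infty$, this is eventually below $\delta/2$. $\square$
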